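# Converse dissipativity theorems for nonlinear receding horizon control with arbitrary terminal costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict pre-dissipativity allows receding horizon control to be stabilized by a terminal cost. We prove converse results. Suppose that the system is controllable to and from an equilibrium, and that some terminal cost makes this equilibrium semiglobally practically asymptotically stable, uniformly over all long horizons. Then the optimal control problem is pre-dissipative. It is strictly pre-dissipative, with a continuous storage function and a positive definite dissipation rate, if the stability is robust to optimization errors or if the problem is unconstrained, smooth and nondegenerate. No turnpike property is assumed, and the predictions may diverge. For controllable systems with compact constraints, it follows that economic MPC without terminal conditions is robustly practically stable if and only if the problem is strictly dissipative.

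## I. Introduction

Receding horizon control, or model predictive control (MPC), obtains a feedback law from the first input of a finite horizon optimal control problem. For general stage costs, its stability theory rests on strict dissipativity in the sense of Willems [21]. This property yields asymptotic stability under terminal conditions [1], and practical asymptotic stability for long horizons without them [5], [8, Chapter 8].

On unbounded state spaces the storage function may fail to be bounded from below, and one then speaks of strict pre-dissipativity [6]. Grüne and Zanon [9] showed that stability is recovered if the terminal cost dominates the negative storage function. Their companion paper [23] treats linear quadratic problems. Strict dissipativity is therefore not necessary for stability once terminal costs are allowed. This raises the question of how far terminal costs can go: *can a terminal cost stabilize a problem that is not even strictly pre-dissipative?*

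Several converse theorems for dissipativity are known. Under controllability assumptions, optimal operation at steady state implies dissipativity [15], and the turnpike property of near-optimal trajectories implies strict dissipativity [7]; see also [4]. Exponential stability of infinite horizon optimal solutions implies a strict dissipation inequality along these solutions [3]. A variant with two storage functions is related to asymptotic stability in [22]. We are not aware of a converse theorem that starts from the finite horizon closed loop with an arbitrary terminal cost.

The obstacle is that closed-loop solutions are not optimal trajectories. They can remain at a non-optimal steady state [16]. They can also converge exponentially for every horizon while the predictions diverge (Example 2.3). Converse turnpike theorems thus do not apply.

We start from the stability property obtained in [9], in which one $\mathcal{KL}$ function serves for all long horizons. Our results are as follows.

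1. Under controllability, or under a continuity assumption on the value functions used in [9], this property implies pre-dissipativity (Lemma 3.2).
2. Under the same assumption it implies strict pre-dissipativity in two cases: if it is robust to optimization errors (Theorem 3.3), or if the problem is unconstrained, smooth and nondegenerate (Theorem 3.6).
3. For controllable systems, a robustly stabilizing terminal cost exists exactly if the problem is strictly pre-dissipative and the cost of a round trip from the equilibrium is radially unbounded. In this case an explicit terminal cost works, and it does not involve the storage function (Theorem 3.7).

The dissipation rate we obtain is positive definite, whereas [9] asks for class $\mathcal K$. The two requirements agree on bounded sets. On unbounded sets class $\mathcal K$ is not necessary (Example 4.3).

The main idea is to average over the horizon. The negative average of the normalized value functions is a storage function. Its rotated cost is the average amount by which an input fails to be optimal. A trajectory of small rotated cost is therefore almost a closed-loop solution for *some* long horizon, and it inherits the stability estimate.

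Averaged value functions are familiar from average cost dynamic programming [18]. The step from an estimate of this kind to strictness is related to the passage from detectability to strict dissipativity in [10], and to the rescaling technique of [19]. In the smooth case we adapt the principle that action minimizers cannot cross [12].

Section II introduces the setting. Section III contains the results and their proofs. Section IV shows by examples that the main restrictions cannot simply be dropped, and Section V concludes.

## II. Problem Statement

### A. Receding horizon control

We study the constrained system
$$x_{k+1}=f(x_k,u_k),\qquad (x_k,u_k)\in\mathcal Z\subset\mathbb R^{n_x}\times\mathbb R^{n_u}.\tag{1}$$
The set $\mathcal Z$ and its projection $\mathcal X$ onto the states are closed, and $f(\mathcal Z)\subset\mathcal X$. A *trajectory* always satisfies (1). We write $\mathcal X_R=\{x\in\mathcal X:\|x\|\le R\}$.

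Throughout, $f$ and the stage cost $\ell$ are continuous, and for every $R>0$
$$\{(x,u)\in\mathcal Z:\ \|x\|\le R,\ \|f(x,u)\|\le R,\ \ell(x,u)\le R\}\ \text{ is compact.}\tag{2}$$
This holds if the inputs are bounded, or if $\ell$ is coercive in $u$, locally uniformly in $x$.

The equilibrium state under consideration is placed at the origin. By (2) there is a cheapest admissible input $\bar u$ with $f(0,\bar u)=0$. We subtract a constant from $\ell$ so that $\ell(0,\bar u)=0$. We do not assume that $(0,\bar u)$ is an optimal steady state.

A *terminal cost* is a lower semicontinuous function $V^{\rm f}:\mathcal X\to\mathbb R\cup\{\infty\}$ with $V^{\rm f}(0)<\infty$. Terminal constraints are thus included. The optimal value function is
$$V_N(x)=\inf\Big\{\sum_{k=0}^{N-1}\ell(x_k,u_k)+V^{\rm f}(x_N):\ x_0=x,\ \text{(1) holds}\Big\}.\tag{3}$$
Where this value is finite and attained, $\mu_N(x)$ denotes the first input of a chosen minimizer. The closed loop is
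$$\hat x_{j+1}=f(\hat x_j,\mu_N(\hat x_j)).\tag{4}$$
The *optimization error* of an admissible input is
$$D_N(x,u)=\ell(x,u)+V_{N-1}(f(x,u))-V_N(x),$$
with $D_N(x,u)=\infty$ if $V_N(x)$ is not finite. Dynamic programming gives $D_N\ge0$ and $D_N(x,\mu_N(x))=0$. If (3) is solved to within $\varepsilon$ in the objective, the applied input satisfies $D_N\le\varepsilon$.

**Definition 2.1.** (i) A terminal cost is *stabilizing* if there are a choice of minimizers and $\beta\in\mathcal{KL}$ with the following property. For all $\Delta,\delta>0$ and all sufficiently large $N$, the solutions of (4) with $\hat x_0\in\mathcal X_\Delta$ exist for all $j$ and satisfy
$$\|\hat x_j\|\le\max\{\beta(\|\hat x_0\|,j),\delta\}.\tag{5}$$

(ii) It is *robustly stabilizing* if, in addition, there is $\gamma\in\mathcal K_\infty$ with the following property. For all $\Delta,\delta>0$ and all sufficiently large $N$, every trajectory with $\hat x_0\in\mathcal X_\Delta$ and $E_j:=\sum_{i<j}D_N(\hat x_i,\hat u_i)\le\Delta$ satisfies
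$$\|\hat x_j\|\le\max\{\beta(\|\hat x_0\|,j),\gamma(E_j),\delta\}.\tag{6}$$

Part (i) is semiglobal practical asymptotic stability as in [9, Theorems 3.5 and 3.9]. Part (ii) adds integral input-to-state stability [2] with respect to the optimization errors. In both parts the horizon is constant along the closed loop.

### B. Strict pre-dissipativity

**Definition 2.2.** A function $\lambda:\mathcal X\to\mathbb R$ is a *storage function* if the *rotated cost*
$$L(x,u)=\ell(x,u)+\lambda(x)-\lambda(f(x,u))$$
is nonnegative on $\mathcal Z$. The problem is *pre-dissipative* if it has a locally bounded storage function. It is *strictly pre-dissipative* if it has a continuous storage function with
$$L(x,u)\ge\alpha(\|x\|)\qquad\text{on }\mathcal Z,$$
where $\alpha$ is *positive definite*, that is, continuous with $\alpha(0)=0$ and $\alpha(r)>0$ for $r>0$.

On each $\mathcal X_R$, such a $\lambda$ is bounded and $\alpha$ dominates a $\mathcal K_\infty$ function. For bounded $\mathcal X$ we therefore recover the usual strict dissipativity.

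The following example shows what a converse theorem has to cope with.

**Example 2.3.** Let $\Pi$ be a cyclic permutation matrix on $\mathbb R^3$, and consider the unconstrained problem
$$f(x,u)=2\Pi x+u,\qquad \ell(x,u)=\|u\|^2,\qquad V^{\rm f}(x)=x^\top\mathrm{diag}(0,3,3)\,x.$$
The scalar problem $\min_u\, u^2+p(2y+u)^2$ has value $4py^2/(1+p)$, attained at $2y+u=2y/(1+p)$. For $p\in\{0,3\}$ this value equals $py^2$. Hence $V_N(x)=V^{\rm f}(\Pi^Nx)$.

The closed loop is $\hat x_{j+1}=M_N\Pi\hat x_j$, where $M_N$ is diagonal with entries $2,\frac12,\frac12$ in some order. Since $(M_N\Pi)^3=\frac12I$, it is exponentially stable, uniformly in $N\ge1$.

Yet the prediction from $(1,1,1)^\top$ satisfies $\|x_k\|\ge2^k$, because the component that ends in the first coordinate is never controlled. Moreover, no $-V_N$ is a storage function, as this would require $V_{N+1}\ge V_N$. The *average* of three consecutive value functions, however, is $2\|x\|^2$, and $\lambda(x)=-2\|x\|^2$ gives $L\ge\frac23\|x\|^2$.

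In this example $V^{\rm f}+\lambda$ is unbounded from below for every storage function with a rate $\alpha\in\mathcal K$. Indeed, applying $u\equiv0$ from the first unit vector $e_1$ gives $\lambda(8^ke_1)\le\lambda(e_1)-3k\alpha(1)$, while $V^{\rm f}(8^ke_1)=0$. A converse theorem thus cannot recover the condition that [9] places on the terminal cost. Our results concern the condition on the stage cost.

## III. Main results

We call the system *controllable* if there is $\gamma_c\in\mathcal K_\infty$ with the following property. For each $R>0$ there is $m_R\in\mathbb N$ such that every $x\in\mathcal X_R$ can be steered to $0$, and can be reached from $0$, by a trajectory of length $m_R$ with $\sum_k\ell(x_k,u_k)\le\gamma_c(\|x\|)$.

The necessity results use only the following consequence of controllability.

**Assumption 3.1.** There is $\gamma_c\in\mathcal K_\infty$ such that for each $R>0$ there are integers $m_R,N_R\ge0$ with
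$$V_{N+m_R}(x)\le V_N(0)+\gamma_c(\|x\|),\qquad V_{N+m_R}(0)\le V_N(x)+\gamma_c(\|x\|)\tag{7}$$
for all $x\in\mathcal X_R$ and $N\ge N_R$.

For a controllable system this holds with $N_R=0$ for every terminal cost. The case $m_R=0$ follows from the first inequality of [9, Assumption 3.8].

We fix a Banach limit $\operatorname{LIM}$. This is a shift-invariant linear functional on bounded sequences whose value lies between the lower and the upper limit [20]. It ignores finitely many terms, so it applies to sequences that are defined and bounded for large $N$. We write
$$a_N=V_N(0),\qquad h_N=V_N-a_N.$$

**Lemma 3.2.** Let $V^{\rm f}$ be stabilizing and let Assumption 3.1 hold. Then:

(a) $a_N-a_{N-1}\to0$, and $|h_N(x)|\le\gamma_c(\|x\|)+o(1)$ as $N\to\infty$, uniformly on each $\mathcal X_R$.

(b) On each $\mathcal X_R$, the feedback laws $\mu_N$ are uniformly bounded for large $N$.

(c) The function $\lambda_0=-\operatorname{LIM}_Nh_N$ satisfies $|\lambda_0(x)|\le\gamma_c(\|x\|)$, and its rotated cost is
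$$L_0(x,u)=\operatorname{LIM}_ND_N(x,u)\ge0.\tag{8}$$

In particular, the problem is pre-dissipative and $(0,\bar u)$ is an optimal steady state.

*Proof.* The numbers $a_N$ are finite for large $N$. Applying $\bar u$ first shows $a_N\le a_{N-1}$.

Put $m=m_1$. Consider the beginning of a prediction from the origin, given by $x_0^N=0$ and $u_k^N=\mu_{N-k}(x_k^N)$ for $k=0,\dots,m$. Each step is the first step of a closed loop with horizon $N-k$. Hence (5) with $j=1$ and induction give $x_k^N\to0$ for $k\le m+1$.

By (2) and the choice of $\bar u$, it follows that $\liminf_N\ell(x_k^N,u_k^N)\ge0$ for $k\le m$. The second inequality in (7) now yields
$$a_N=\sum_{k=0}^m\ell(x_k^N,u_k^N)+V_{N-m-1}(x_{m+1}^N)\ge a_{N-1}-o(1).$$
Thus $a_N-a_{N-1}\to0$. For large $N$, (7) also gives
$$a_{N+m_R}-\gamma_c(\|x\|)\le V_N(x)\le a_{N-m_R}+\gamma_c(\|x\|)\qquad\text{on }\mathcal X_R,$$
which completes (a).

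Next, write
$$D_N(x,u)=\ell(x,u)+h_{N-1}(f(x,u))-h_N(x)+a_{N-1}-a_N.\tag{9}$$
For $x\in\mathcal X_R$ and $u=\mu_N(x)$, the successor state is bounded by (5). Then $\ell(x,u)$ is bounded by (9) and (a), so (2) gives (b). Applying $\operatorname{LIM}$ to (9) and using shift invariance gives (c). ∎

It remains to obtain strictness. We treat robust stability and exact optimization separately.

### A. Results for robustly stabilizing terminal costs

To make the storage function continuous, we use the following ordered version of Urysohn's lemma. It combines Nachbin's separation theorem [17] with Minguzzi's theorem [13] that locally compact, $\sigma$-compact spaces with a closed preorder are normally preordered.

> Let $\preceq$ be a reflexive and transitive relation with closed graph on a closed subset $Y$ of a Euclidean space. Let $\mathcal P,\mathcal Q\subset Y$ be disjoint closed sets, with $\mathcal P$ decreasing and $\mathcal Q$ increasing. Then there is a continuous order-preserving function $\Psi:Y\to[0,1]$ with $\Psi=0$ on $\mathcal P$ and $\Psi=1$ on $\mathcal Q$.

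**Theorem 3.3.** If some terminal cost is robustly stabilizing and satisfies Assumption 3.1, then the problem is strictly pre-dissipative.

*Proof. Step 1: an estimate for all trajectories.* Fix a trajectory of length $j$ and put $E=\sum_{k<j}L_0(x_k,u_k)$. By (8), for each $\delta\in(0,1)$ there are arbitrarily large $N$ with $\sum_{k<j}D_N(x_k,u_k)\le E+\delta$. Apply (6) for such an $N$, with $\Delta=\|x_0\|+E+1$, and let $\delta\to0$. This gives
$$\|x_j\|\le\max\Big\{\beta(\|x_0\|,j),\ \gamma\Big(\sum_{k<j}L_0(x_k,u_k)\Big)\Big\}.\tag{10}$$

*Step 2: strictness.* For $i\ge1$ let $\mathcal A_i=\{x:1/i\le\|x\|\le i\}$ and $\varepsilon_i=\min\{1,\gamma^{-1}(1/i)\}$. Choose an integer $T_i\ge1$ with $\beta(i,T_i)<1/i$. Define the available storage
$$W_i(x)=\sup\sum_{k<K}\Big(\frac{\varepsilon_i}{T_i}\mathbf 1_{\mathcal A_i}(x_k)-L_0(x_k,u_k)\Big),$$
where the supremum is over all $K\ge0$ and all trajectories from $x$.

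By (10), a piece of trajectory that has length at least $T_i$ and starts and ends in $\mathcal A_i$ has $L_0$-cost at least $\varepsilon_i$. A trajectory with $n$ visits to $\mathcal A_i$ contains at least $n/T_i-1$ nonoverlapping pieces of this kind. Hence $0\le W_i\le\varepsilon_i$.

If $\beta(\|x\|,0)<1/i$, then by (10) reaching $\mathcal A_i$ for the first time costs a further $\varepsilon_i$. In this case $W_i(x)=0$. Prepending one step to a trajectory shows
$$L_0(x,u)+W_i(x)-W_i(f(x,u))\ge\frac{\varepsilon_i}{T_i}\mathbf 1_{\mathcal A_i}(x).$$

The function $W=\sum_{i\ge1}2^{-i}W_i$ is bounded and satisfies $W(x)\to W(0)=0$ as $x\to0$. Therefore $\lambda_1=\lambda_0+W/2$ satisfies $|\lambda_1(x)|\le\gamma_1(\|x\|)$ for some $\gamma_1\in\mathcal K_\infty$. The weighted sum of the right-hand sides above is bounded away from zero on every $\mathcal A_i$. So there is a positive definite $\alpha$ with
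$$\ell(x,u)+\lambda_1(x)-\lambda_1(f(x,u))\ge\tfrac12L_0(x,u)+2\alpha(\|x\|).\tag{11}$$

*Step 3: a lower semicontinuous transition cost.* Put $g(r)=\gamma_1(r)+r$. A *chain* is a finite sequence of states in $\mathcal X$ joined by links of two kinds:

- a *step* from $x$ to $f(x,u)$, with $(x,u)\in\mathcal Z$, has price $\ell(x,u)-\alpha(\|x\|)$;
- a *jump* from $x$ to any $y\in\mathcal X$ has price $g(\|x\|)+g(\|y\|)$.

Let $c(x,y)$ be the infimal price of a chain from $x$ to $y$, where the empty chain is allowed if $x=y$. Then $c$ satisfies the triangle inequality.

Adding $\lambda_1(x)-\lambda_1(y)$ to the price of a link from $x$ to $y$ gives its *reduced price*. By (11), this is at least $\frac12L_0+\alpha(\|x\|)$ for a step. It is at least $\|x\|+\|y\|$ for a jump. Hence
$$\lambda_1(y)-\lambda_1(x)\le c(x,y)\le g(\|x\|)+g(\|y\|),\qquad c(x,x)=0.\tag{12}$$

We claim that $c$ is lower semicontinuous. Consider chains from $x^\nu$ to $y^\nu$, with $x^\nu\to x$ and $y^\nu\to y$, whose prices converge to $c^*\in\mathbb R$. Their total reduced prices are bounded. So the endpoints of all jumps are bounded, all states are bounded by (10), and all inputs are bounded by (2).

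Fix $r>0$. The number of links starting outside $\mathcal X_r$ is then bounded independently of $\nu$. If a chain visits $\mathcal X_r$ more than once, replace the part between the first and the last visit by one jump. By (12) this raises the price by at most $4g(r)$.

The new chains have bounded length, so a subsequence converges to a chain from $x$ to $y$. Thus $c(x,y)\le c^*+4g(r)$. Letting $r\to0$ proves the claim.

*Step 4: continuity.* On $\mathcal X\times\mathbb R$, write $(x,t)\preceq(y,s)$ if $s\ge t+c(x,y)$. By Step 3 this relation is reflexive, transitive and closed. The sets
$$\mathcal P=\{z:z\preceq(0,0)\},\qquad\mathcal Q=\{z:(0,1)\preceq z\}$$
are disjoint because $c(0,0)=0$. Let $\Psi$ separate them as above.

By (12), $\Psi(x,t)=0$ for $t\le-g(\|x\|)$ and $\Psi(x,t)=1$ for $t\ge1+g(\|x\|)$. Hence
$$\lambda(x)=\int_{\mathbb R}\big(\Psi(0,t)-\Psi(x,t)\big)\,dt$$
is finite and continuous. Since $\Psi(x,t)\le\Psi(y,t+c(x,y))$, we have
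$$\lambda(y)-\lambda(x)\le\int_{\mathbb R}\big(\Psi(y,t+c(x,y))-\Psi(y,t)\big)\,dt=c(x,y).$$
For $y=f(x,u)$ the right-hand side is at most $\ell(x,u)-\alpha(\|x\|)$. This is strict pre-dissipativity. ∎

**Remark 3.4.** If (6) holds with $\beta(r,j)=C\theta^jr$, $0<\theta<1$, and $\gamma(E)=C\sqrt E$, then $\alpha$ can be taken quadratic. To see this, choose $T\ge1$ with $C^2\theta^{2T}\le\frac12$. Apply (10) to the first $T$ states and to all windows of length $T$, and sum. This gives
$$\sum_{k<K}\|x_k\|^2\le4TC^2\Big(\|x_0\|^2+\sum_{k<K}L_0(x_k,u_k)\Big).$$
In Step 2 we may then use $W(x)=\sup\sum_{k<K}\big(\|x_k\|^2/(4TC^2)-L_0(x_k,u_k)\big)$, which lies in $[0,\|x\|^2]$.

### B. Results for smooth problems with exact optimization

Without robustness, a closed loop may be stable only because ties between inputs are broken favourably, by a margin that vanishes as $N\to\infty$ (Example 4.2). The following assumption limits such ties. It requires that the first-order optimality conditions can be solved forward in time.

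**Assumption 3.5.** There are no constraints, $f$ and $\ell$ are $C^1$, and the Jacobian $f_x$ is everywhere invertible. There is a continuous map $\kappa$ such that, for all $x,u,p,p^+$, the equations
$$p=\nabla_x\ell(x,u)+f_x(x,u)^\top p^+,\qquad 0=\nabla_u\ell(x,u)+f_u(x,u)^\top p^+\tag{13}$$
imply $u=\kappa(x,p)$.

For example, let $f=f_0(x)+Bu$ and $\ell=\ell_1(x)+\ell_2(u)$ be $C^1$, with $Df_0$ invertible and $\ell_2$ strictly convex and superlinear. Then the assumption holds with
$$\kappa(x,p)=(\nabla\ell_2)^{-1}\big(-B^\top Df_0(x)^{-\top}(p-\nabla\ell_1(x))\big).$$
No sign or convexity condition on $\ell_1$ is needed. This class contains Example 2.3 and both examples of [9], and all three also satisfy condition (a) below.

**Theorem 3.6.** Let $V^{\rm f}$ be stabilizing and let Assumptions 3.1 and 3.5 hold. Suppose that one of the following conditions is satisfied.

(a) There is $m$ such that the linearization along every trajectory of length $m$ is reachable, that is, $\partial x_m/\partial(u_0,\dots,u_{m-1})$ has rank $n_x$.

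(b) On each $\mathcal X_R$, the functions $V_N$ have a common Lipschitz constant for large $N$.

Then the problem is strictly pre-dissipative.

*Proof. Step 1: (a) implies (b).* For $x\in\mathcal X_R$ and large $N$, consider the first $m$ steps of a prediction, $u_k=\mu_{N-k}(x_k)$. By Lemma 3.2(b), these states and inputs lie in a compact set independent of $x$ and $N$.

By (a), the implicit function theorem and compactness, there are uniform constants $\eta,C>0$ with the following property. From every $x'$ with $\|x'-x\|\le\eta$, the same state $x_m$ can be reached after changing the inputs by at most $C\|x'-x\|$. Hence $V_N(x')\le V_N(x)+C'\|x'-x\|$ with a uniform $C'$. Since $\mathcal X_R$ is a ball, (b) follows.

From now on we use (b). It implies that $\lambda_0$ and $L_0$ are continuous.

*Step 2: the sets $\{(x,u):\|x\|\le R,\ L_0(x,u)\le R\}$ are compact.* Let $(x,u)$ belong to such a set. Put $y=f(x,u)$ and $C=R+2\gamma_c(R+1)$. For all $(z,v)$ with $f(z,v)=y$ and $\|z-x\|\le1$, the inequality $L_0(z,v)\ge0$ implies $\ell(z,v)\ge\ell(x,u)-C$.

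Minimize $\ell(z,v)+(C+1)\|z-x\|^2$ over these pairs. A minimizer $(z,v)$ exists by (2), and comparison with $(x,u)$ gives $\|z-x\|<1$. As $f_x$ is invertible, the Lagrange multiplier rule yields (13) at $(z,v)$ with $p=-2(C+1)(z-x)$.

Thus $v=\kappa(z,p)$ is bounded in terms of $R$. This bounds $y=f(z,v)$, and it bounds $\ell(x,u)\le\ell(z,v)+C$ from above. Now (2) bounds $u$.

*Step 3: limits of the value functions.* Fix a trajectory of length $T$ with $L_0(x_k,u_k)=0$ for all $k<T$. By (8) and shift invariance,
$$\operatorname{LIM}_N\sum_{i=0}^{T-1}\sum_{k=0}^{T-1}D_{N+i}(x_k,u_k)=0.$$
All terms are nonnegative, so they tend to zero simultaneously along some sequence $N_\nu\to\infty$. By (b) and the Arzelà–Ascoli theorem, we may assume that $h_{N_\nu+i}\to w_i$ locally uniformly for $-1\le i<T$, with $w_i$ locally Lipschitz.

By (9), for $0\le i<T$ the errors $D_{N_\nu+i}$ converge locally uniformly to
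$$d_i(x,u)=\ell(x,u)+w_{i-1}(f(x,u))-w_i(x)\ge0.$$
Moreover, $d_i(x_k,u_k)=0$ for all $0\le i,k<T$.

*Step 4: ties occur at most $n_x$ times.* Let $G_k$ and $J_k$ be the state and the accumulated stage cost after $k$ steps from $x_0$, regarded as functions of the first $k$ inputs. Their derivatives are evaluated at $(u_0,\dots,u_{k-1})$.

Put $A_k=f_x(x_k,u_k)$, $B_k=f_u(x_k,u_k)$ and $\mathcal R_k=\operatorname{im}DG_k$, with $\mathcal R_0=\{0\}$. Then
$$\mathcal R_{k+1}=A_k\mathcal R_k+\operatorname{im}B_k.$$
Call $k$ *regular* if $\operatorname{im}B_k\subset A_k\mathcal R_k$. Since $A_k$ is invertible, $\dim\mathcal R_k$ never decreases, and it increases at every time that is not regular. So all but at most $n_x$ times are regular.

We claim that at a regular time $k$, the input $u_k$ is the only zero of $d_0(x_k,\cdot)$. Let $v$ be any zero. The sum of $d_k,d_{k-1},\dots,d_0$ along a trajectory from $x_0$ equals $J_{k+1}+w_{-1}\circ G_{k+1}-w_k(x_0)$. This expression is nonnegative, and it vanishes at $(u_0,\dots,u_{k-1},v)$.

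Since $w_{-1}$ is locally Lipschitz, at this minimizer $\nabla J_{k+1}$ is orthogonal to $\ker DG_{k+1}$. Hence $\nabla J_{k+1}+DG_{k+1}^\top p^+=0$ there for some $p^+$. By the chain rule, (13) holds at $(x_k,v)$ with a vector $p$ such that
$$\nabla J_k+DG_k^\top p=0.$$
The same argument with $u_k$ in place of $v$ gives a pair $(q,q^+)$. Subtracting shows $p-q\perp\mathcal R_k$. By regularity, $B_k^\top A_k^{-\top}(p-q)=0$.

Therefore (13) also holds at $(x_k,u_k)$ with the pair $\big(p,\ q^++A_k^{-\top}(p-q)\big)$. We conclude that $u_k=\kappa(x_k,p)=v$, as claimed.

*Step 5: stability of the trajectories with $L_0=0$.* Suppose that the times $i,\dots,j-1$ are regular. Start the closed loop with horizon $N_\nu$ at $x_i$. If its state after $k-i$ steps converges to $x_k$, where $i\le k<j$, then the next inputs are bounded by Lemma 3.2(b). Every limit point of these inputs is a zero of $d_0(x_k,\cdot)$ and hence equals $u_k$.

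By induction, the closed-loop state after $j-i$ steps converges to $x_j$. So (5) gives
$$\|x_j\|\le\beta(\|x_i\|,j-i).\tag{14}$$

Next, $L_0(0,v)=0$ implies $v=\bar u$. To see this, apply Steps 3 and 4 to the trajectory that stays at $(0,\bar u)$ for $n_x+1$ steps and then uses $v$. One of its first $n_x+1$ times is regular, so $\bar u$ is the only zero of $d_0(0,\cdot)$. But $d_0(0,v)=0$.

Consider the set-valued map
$$F(x)=\{f(x,u):L_0(x,u)=0\}\cup\{0\}.$$
By Step 2, it is upper semicontinuous with nonempty compact values. We have just seen that $F(0)=\{0\}$. So there is $\chi\in\mathcal K_\infty$ with $\chi(r)\ge\max\{r,\beta(r,0)\}$ and $\|y\|\le\chi(\|x\|)$ for all $y\in F(x)$.

A trajectory of length $T$ with $L_0=0$ consists of at most $n_x$ non-regular steps and at most $n_x+1$ blocks of regular steps. One block has length at least $\lfloor T/(n_x+1)\rfloor$. Let $\bar\chi$ be the $2n_x$-fold iterate of $\chi$. Then (14) gives
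$$\|x_T\|\le\bar\chi\Big(\beta\big(\bar\chi(\|x_0\|),\lfloor T/(n_x+1)\rfloor\big)\Big).$$
Hence all solutions of $x_{k+1}\in F(x_k)$ satisfy a common $\mathcal{KL}$ estimate.

*Step 6: strictness.* We use the converse Lyapunov theorem of Kellett and Teel [11]. For an upper semicontinuous map with nonempty compact values whose solutions satisfy a common $\mathcal{KL}$ estimate, it provides a smooth, positive definite, radially unbounded function $U$ with $U(y)<U(x)$ for $x\ne0$ and $y\in F(x)$.

For $s>0$ put
$$e(s)=\inf\{L_0(x,u):U(x)\le s\le U(f(x,u))\}.$$
This function is bounded away from zero on compact subsets of $(0,\infty)$. Otherwise Step 2 would give $s>0$ and a pair with $L_0(x,u)=0$ and $U(x)\le s\le U(f(x,u))$. That contradicts the decrease of $U$ if $x\ne0$, and $F(0)=\{0\}$ if $x=0$.

Choose a continuous $\sigma:(0,\infty)\to(0,1]$ with $\sigma\le e$, and define
$$W(x)=\tfrac12\int_0^{U(x)}\sigma(s)\exp(-s)\,ds,\qquad\lambda=\lambda_0+W.$$
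The definition of $e$ gives $W(f(x,u))-W(x)\le\frac12L_0(x,u)$. So the rotated cost of $\lambda$ satisfies $L\ge\frac12L_0$. If $L_0(x,u)=0$ and $x\ne0$, then $L(x,u)=W(x)-W(f(x,u))>0$.

Thus $L$ is continuous, and positive for $x\ne0$. By Step 2, it is bounded away from zero on each set $\{r\le\|x\|\le R\}$ with $r>0$. It therefore dominates $\alpha(\|x\|)$ for some positive definite $\alpha$. ∎

### C. An equivalence and a simple terminal cost

For a controllable system, let $\lambda_{rs}(x)$ be the infimal cost of reaching $x$ from $0$. This is the required supply [21] for the supply rate $\ell$. Let $V^{\rm s}(x)$ be the infimal cost of steering $x$ to $0$. In both cases any finite number of steps is allowed. The *round-trip cost* is
$$\Gamma(x)=\lambda_{rs}(x)+V^{\rm s}(x).$$

**Theorem 3.7.** Let the system be controllable with cost bound $\gamma_c$. The following statements are equivalent.

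(i) Some terminal cost is robustly stabilizing.

(ii) The problem is strictly pre-dissipative, and $\Gamma(x)\to\infty$ as $\|x\|\to\infty$ in $\mathcal X$.

(iii) Every terminal cost for which $V^{\rm f}(x)-\gamma_c(\|x\|)$ is bounded from below is robustly stabilizing.

The condition on $\Gamma$ is void if $\mathcal X$ is bounded. It is automatic if $\alpha\in\mathcal K_\infty$, since $\Gamma(x)\ge\alpha(\|x\|)$. The implication (ii)⇒(iii) follows the turnpike arguments of [5], [8], [9]. We give the proof because we need optimization errors and a rate that is only positive definite.

*Proof.* (iii)⇒(i): take $V^{\rm f}(x)=\gamma_c(\|x\|)$.

(i)⇒(ii): Theorem 3.3 gives strict pre-dissipativity. Along a round trip, the sums of $\ell$ and $L_0$ agree. So (10) gives $\Gamma(x)\ge\gamma^{-1}(\|x\|)$.

(ii)⇒(iii). *Step 1: a Lyapunov function.* Normalize $\lambda(0)=0$. Then $\lambda\le\lambda_{rs}\le\gamma_c(\|\cdot\|)$ and $V^{\rm s}+\lambda\ge0$, and $\lambda_{rs}$ is a storage function. Replace $\lambda$ by $(\lambda+\lambda_{rs})/2$ and $\alpha$ by $\alpha/2$. The new $\lambda$ may be discontinuous, but $L\ge\alpha(\|x\|)$ still holds, and $|\lambda|\le\gamma_\lambda(\|\cdot\|)$ for some $\gamma_\lambda\in\mathcal K_\infty$.

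The function $S=V^{\rm s}+\lambda$ is the infimal rotated cost of steering to $0$. It satisfies $S\ge\Gamma/2$ and $S\ge\alpha(\|\cdot\|)$. With $\alpha_2=\gamma_c+\gamma_\lambda$ and a suitable $\alpha_1\in\mathcal K_\infty$, we get
$$\alpha_1(\|x\|)\le S(x)\le\alpha_2(\|x\|),\qquad S(x)\le L(x,u)+S(f(x,u)).\tag{15}$$

After adding a constant to $V^{\rm f}$, we have $V^{\rm f}\ge\gamma_c(\|\cdot\|)\ge V^{\rm s}$, and so $V^{\rm f}+\lambda\ge S$. By telescoping, as in [9, Lemma 3.1], $\tilde V_N=V_N+\lambda$ is the value function for the stage cost $L$ and the terminal cost $V^{\rm f}+\lambda$.

By (15), any trajectory whose rotated objective is at most $M$ satisfies
$$\sum_{i<k}L(x_i,u_i)+S(x_k)\le M\qquad\text{for all }k\le N.\tag{16}$$
In particular, $\tilde V_N\ge S$, and $a_N$ decreases to a limit $a_\infty\ge0$. By controllability, $\tilde V_N\le V^{\rm f}(0)+\alpha_2(R)$ on $\mathcal X_R$ for $N\ge m_R$. For these states and horizons, minimizers of (3) exist by (16), (2) and lower semicontinuity.

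*Step 2: $\tilde V_N\to S+a_\infty$ uniformly on each $\mathcal X_R$.* Fix $r\in(0,1]$. For $y\in\mathcal X_r$ and $N\ge m_1$, (7) gives
$$a_\infty-\alpha_2(r)\le\tilde V_N(y)\le a_{N-m_1}+\alpha_2(r).$$
A trajectory satisfying (16) stays in a bounded set, on which each step outside $\mathcal X_r$ has a uniformly positive cost. If it is long enough, it therefore visits $\mathcal X_r$ within $K=K(M,r)$ steps.

For $x\in\mathcal X_R$ this applies to two trajectories, with $M$ depending only on $R$. The first is an optimal prediction. The second steers $x$ to $0$ with rotated cost at most $S(x)+r$ and then stays there. Splitting them at their visits to $\mathcal X_r$ gives, respectively,
$$\tilde V_N(x)\ge S(x)+a_\infty-2\alpha_2(r),\qquad \tilde V_N(x)\le S(x)+r+a_{N-K-m_1}+\alpha_2(r)$$
for large $N$. Letting $N\to\infty$ and then $r\to0$ proves the claim.

*Step 3: the estimate (6).* Fix $\Delta$ and put $\bar s=\alpha_2(\Delta)+\Delta+2$. We have
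$$L(x,u)+\tilde V_{N-1}(f(x,u))=\tilde V_N(x)+D_N(x,u).$$
If $S(x)\le\bar s$ and $D_N(x,u)\le\Delta$, then $\tilde V_{N-1}\ge S$ confines $f(x,u)$ to a bounded set independent of large $N$. Step 2 then yields
$$S(f(x,u))\le S(x)-\rho(S(x))+D_N(x,u)+\omega_N,\qquad\omega_N\to0.$$
Here $\rho$ is a positive definite function with $\rho(S(x))\le\alpha(\|x\|)$. It exists by (15) and does not depend on $\Delta$.

Fix $\eta\in(0,1]$ with $4\eta\le\alpha_1(\delta)$. Take $N$ so large that $\omega_N\le\eta$ and $\omega_N\le\frac12\min_{[\eta,\bar s]}\rho$. Consider a trajectory as in Definition 2.1(ii), and write $s_i=S(\hat x_i)$ and $e_i=D_N(\hat x_i,\hat u_i)$. Then
$$s_{i+1}\le s_i-\tfrac12\rho(s_i)+e_i\ \text{ if }\eta\le s_i\le\bar s,\qquad s_{i+1}\le2\eta+e_i\ \text{ if }s_i<\eta.$$
So $\max\{s_i,2\eta\}$ grows by at most $e_i$ per step. By induction, $s_i\le\bar s$ for all $i\le j$.

Suppose that $s_j>\max\{2E_j,4\eta\}$. Then $s_i>s_j/2$ for all $i\le j$. In particular $E_j<s_0$, and so $s_i\le2s_0$. Summing the first inequality gives
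$$s_j\le2s_0,\qquad j\min_{[s_j/2,\,2s_0]}\rho\le4s_0.$$
The supremum of the numbers $s_j$ allowed by these two inequalities is at most $2s_0$, is nondecreasing in $s_0$, and decreases to zero as $j\to\infty$. It is thus bounded by $\beta_0(s_0,j)$ for some $\beta_0\in\mathcal{KL}$ that depends only on $\rho$.

In all cases $s_j\le\max\{\beta_0(s_0,j),2E_j,4\eta\}$, and (15) gives (6). The exact closed loop stays in $\{S\le\bar s\}$, where minimizers exist for large $N$, and it satisfies (5). ∎

### D. Consequences for bounded and for smooth problems

**Corollary 3.8.** Let the system be controllable.

(a) If $\mathcal X$ is bounded, the following statements are equivalent:

- the problem is strictly dissipative, with a continuous storage function and $\alpha\in\mathcal K_\infty$;
- $V^{\rm f}\equiv0$ is robustly stabilizing;
- some terminal cost is robustly stabilizing;
- every terminal cost is robustly stabilizing.

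(b) Suppose that Assumption 3.5 and condition (a) of Theorem 3.6 hold, and that $\Gamma$ is radially unbounded. Then a stabilizing terminal cost exists if and only if the problem is strictly pre-dissipative. In this case $\gamma_c(\|x\|)$ is robustly stabilizing.

*Proof.* On a compact set every terminal cost is bounded from below, so (a) follows from Theorem 3.7. Part (b) combines Theorems 3.6 and 3.7. ∎

Part (a) is a converse to the practical stability theorem for economic MPC without terminal conditions [8, Chapter 8].

## IV. Illustrative examples

The following scalar systems are controllable and satisfy (2). Each example explains one restriction in our results.

**Example 4.1 (uniformity in the horizon).** Let $f=x+u$, $\ell=u^2$ and $V^{\rm f}=x^2$, without constraints. Then $V_N(x)=x^2/(N+1)$ and
$$\hat x_{j+1}=\frac N{N+1}\hat x_j.$$
Each closed loop is exponentially stable, and Assumption 3.5 and condition (a) of Theorem 3.6 hold. However, every $(x,0)$ is a steady state of zero cost, so strict pre-dissipativity fails. The function $\beta$ in (5) therefore cannot be allowed to depend on $N$.

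**Example 4.2 (ties).** Let $\mathcal Z=[-1,1]^2$, $f=u$, $\ell=\max\{|x|/2-|u|,0\}$ and $V^{\rm f}=|x|/2$. Induction gives $V_N(x)=2^{-N-1}|x|$, and every optimal input satisfies $|u|=|x|/2$. So $V^{\rm f}$ is stabilizing.

Every $(x,x)$ is a steady state of zero cost, so strict pre-dissipativity fails again. Staying at $x$ has optimization error $2^{-N-1}|x|$, which vanishes as $N\to\infty$. Robustness in Theorem 3.3 and Assumption 3.5 in Theorem 3.6 thus cannot simply be omitted.

**Example 4.3 (the rate need not be of class $\mathcal K$).** Let $f=x+u$ and $\ell=u^2+x^2/(1+x^4)$, without constraints. Definition 2.2 holds with $\lambda=0$, and we can take $\gamma_c(r)=2r^2$.

For $|x|\ge1$ we have
$$\ell(x,u)\ge\sqrt2\,|u|/|x|\ge\log|x+u|-\log|x|.$$
For $|x|<1$ we have $\log|x+u|\le|u|\le1+\ell(x,u)$. Summing from the last visit to $(-1,1)$ gives $\Gamma(x)\ge\log|x|-1$.

By Theorem 3.7, $V^{\rm f}=2x^2$ is robustly stabilizing. But every storage function has $L(x,0)=x^2/(1+x^4)$, which tends to zero as $|x|\to\infty$. No rate of class $\mathcal K$ is possible.

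## V. Conclusions

A terminal cost can compensate for a storage function that is unbounded from below. For controllable systems and stability that is uniform over long horizons, it cannot compensate for the absence of a storage function. If the stability is robust to optimization errors, or if the problem satisfies the smoothness and nondegeneracy conditions of Theorem 3.6, it cannot replace strictness either. In the robust case the characterization is exact: if any terminal cost works, then the controllability bound $\gamma_c(\|x\|)$ does. We do not know whether Theorem 3.6 remains true without conditions (a) and (b).
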